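\documentclass[10pt,reqno]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=red}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\AA{\mathcal{A}}
\def\NN{\mathcal{N}}
\def\eps{\varepsilon}

\allowdisplaybreaks

\title{A Short Proof of the Positivity of the Differential Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The differential neural tangent kernel (DNTK) governs the training of wide physics-informed neural networks for linear PDEs. Jin and Wu proved that its infinite width limit is positive definite for networks of any depth with a bias term, if the activation is a power of ReLU or a smooth non-polynomial function. In this work, we give an elementary one-page proof of their theorem. It rests on one lemma about a single neuron, proved by a classical device from approximation theory, which is applied in the same way at every layer. The argument does not distinguish between types of activations, and it yields the positivity for every non-polynomial activation that meets the standing regularity and growth assumption.
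\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{Raissi} solve a partial differential equation (PDE) by fitting a neural network (NN) to the equation and its side conditions at finitely many points. For wide NNs, gradient training is described by the neural tangent kernel (NTK) of Jacot, Gabriel and Hongler \cite{Jacot}, and the convergence analysis requires the limiting kernel matrix to be positive definite. For regression, Carvalho et al.\ \cite{Carvalho} established this property for all continuous, almost everywhere differentiable, non-polynomial activations.

For PINNs, the kernel involves differential operators, which may change from one sampling point to the next. Positivity was first obtained for two-layer NNs and particular classes of equations \cite{Gao,Xu,ZhaoLuo}. Jin and Wu \cite{JinWu} then introduced the differential neural tangent kernel (DNTK) and proved its positivity for every depth and arbitrary linear differential operators, when the activation is smooth and non-polynomial or a power of ReLU (RePU) \cite[Theorem 2]{JinWu}. Their proof develops a calculus of so-called $\sigma$-polynomials and treats the two types of activations by different methods. For other activations, they reduced the question to a difference-differential equation, which was left unsolved. More recently, Lyu \cite{Lyu} determined the null space of the kernel of two-layer NNs with analytic activations, also for weak and nonlocal constraints; for pointwise constraints, that work uses the independence result of \cite{JinWu}. We know of no other proof for deep neural networks (DNNs).

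In this work, we give a short proof of the theorem of Jin and Wu, which also settles the case of general activations; see Theorem \ref{T:main}. The idea is as follows. A null vector of the covariance matrix at any layer after the first is a linear combination $T$ of derivatives at the sampling points. The Gaussian input of that layer can imitate any affine function at these points, and hence $T$ annihilates every neuron $z\mapsto\sigma(u^\top z+v)$. Differentiating in $u$ at $u=0$ shows that $T$ annihilates every monomial, and thus $T=0$. The differentiation step is borrowed from Leshno, Lin, Pinkus and Schocken \cite{Leshno}; see Section \ref{ssec:compare} for the origin of each ingredient.

Section \ref{S:DNTK} defines the kernels and states the main result. Section \ref{S:shallow} presents the lemma on a single neuron, and Section \ref{S:deep} its consequence for DNNs. The whole positivity proof is in Appendices \ref{A:shallow} and \ref{A:deep}. For completeness, Appendix \ref{A:limit} verifies that the kernels are the infinite width limits, so that no result of \cite{JinWu} is used anywhere. We write $[n]=\{1,\ldots,n\}$. For symmetric matrices, $P\succeq Q$ and $P\succ Q$ mean that $P-Q$ is positive semi-definite and positive definite, respectively.

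\section{Differential Neural Tangent Kernel}\label{S:DNTK}

In this section, we write the kernels of \cite{JinWu} in matrix form, state the main result and compare its proof with earlier ones.

\subsection{Preliminary}

The NN $f^{(L)}:\R^d\to\R^{d_L}$ with widths $d_0=d,d_1,\ldots,d_L$ is given by
\begin{equation}\label{E:NN}
f^{(1)}(z)=W^{(1)}z+\gamma b^{(1)},\qquad
f^{(\ell+1)}(z)=\frac{1}{\sqrt{d_\ell}}W^{(\ell+1)}\sigma\big(f^{(\ell)}(z)\big)+\gamma b^{(\ell+1)},
\end{equation}
where $\gamma>0$ is fixed. The entries of all $W^{(\ell)}\in\R^{d_\ell\times d_{\ell-1}}$ and $b^{(\ell)}\in\R^{d_\ell}$ form the parameter vector $\theta$, and are independent standard Gaussians. Let $X=\{x_1^{\AA_1},\ldots,x_N^{\AA_N}\}$ consist of points $x_i\in\R^d$, each marked by a linear differential operator $\AA_i=\sum_{|\alpha|\le m}a_{i,\alpha}(z)\partial^\alpha$ with arbitrary real coefficient functions. For $\mu,\nu\in[d_L]$, the DNTK matrix is
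\[
\Theta^{(L)}_{\mu\nu}(X)=\Big[\big\langle\nabla_\theta\AA_if^{(L)}_\mu(x_i),\nabla_\theta\AA_jf^{(L)}_\nu(x_j)\big\rangle\Big]_{i,j\in[N]}.
\]
We keep the standing assumption of \cite{JinWu}. It holds, e.g., for $\tanh$ and for the RePU $\max(t,0)^q$ with $q\ge m+1$.

\begin{assumption}\label{As:sigma}
The activation $\sigma$ is $C^m$ on $\R$ and $C^{m+1}$ outside a locally finite set $D$. Moreover, $\sigma,\sigma',\ldots,\sigma^{(m+1)}$ are bounded in absolute value by a polynomial on $\R\setminus D$.
\end{assumption}

It is convenient to record all derivatives at once. Let $I=\{(i,\alpha):i\in[N],\ |\alpha|\le m\}$. The \emph{jet} of a function $g\in C^m(\R^d)$ is the vector
\[
Jg=\big(\partial^\alpha g(x_i)\big)_{(i,\alpha)\in I}\in\R^I.
\]
The operator $J$ always acts on the variable $z$, and $e=J1$ denotes the jet of the constant one. We have $(\AA_ig(x_i))_{i\in[N]}=A\,Jg$, where the matrix $A$ has the entries $A_{i,(j,\alpha)}=\delta_{ij}a_{i,\alpha}(x_i)$.

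By the chain and product rules, there are a vector-valued map $\Phi$ and a matrix-valued map $M$ on $\R^I$ such that, for $g,h\in C^m(\R^d)$,
\begin{equation}\label{E:chain}
J\big[\sigma(g)\big]=\Phi(Jg)\qquad\text{and}\qquad J\big[\sigma'(g)h\big]=M(Jg)\,Jh,
\end{equation}
the latter provided that no $g(x_i)$ lies in $D$. Their formulas are given in Remark \ref{R:same}. Both maps are polynomially bounded, and $\Phi$ is continuous since $\sigma\in C^m(\R)$.

\begin{definition}\label{D:kernels}
Let $S_1=K_1$ be the covariance matrix of $J[u^\top z+\gamma v]$, where $(u,v)$ is standard Gaussian in $\R^d\times\R$. For $\ell\ge1$ and $Z_\ell\sim\NN(0,S_\ell)$, let
\begin{align}
S_{\ell+1}&=\E\big[\Phi(Z_\ell)\Phi(Z_\ell)^\top\big]+\gamma^2ee^\top,\label{E:S}\\
K_{\ell+1}&=S_{\ell+1}+\E\big[M(Z_\ell)K_\ell M(Z_\ell)^\top\big].\label{E:K}
\end{align}
The infinite width covariance and DNTK matrices are
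\begin{equation}\label{E:kernels}
\Sigma^{(L)}_\infty(X)=AS_LA^\top\qquad\text{and}\qquad\Theta^{(L)}_\infty(X)=AK_LA^\top.
\end{equation}
\end{definition}

Each coordinate $(Z_\ell)_{i,0}$ has variance at least $\gamma^2$ and so avoids $D$ almost surely. Thus the expectations are well defined.

\begin{remark}\label{R:same}
These are exactly the kernels of \cite{JinWu}. Let $\Pi_\alpha$ be the set of partitions of the $|\alpha|$ differentiations in $\partial^\alpha$, with each block read as a multi-index. The formulas of Fa\`a di Bruno and Leibniz give
\[
\Phi(y)_{i,\alpha}=\sum_{\pi\in\Pi_\alpha}\sigma^{(|\pi|)}(y_{i,0})\prod_{B\in\pi}y_{i,B},\qquad
\big(M(y)\eta\big)_{i,\alpha}=\sum_{\xi\le\alpha}\binom{\alpha}{\xi}\dot\Phi(y)_{i,\xi}\,\eta_{i,\alpha-\xi},
\]
where $\dot\Phi$ is defined as $\Phi$, with $\sigma'$ in place of $\sigma$. Hence \eqref{E:S}, read entrywise, is the recursion in \cite[Proposition 2]{JinWu}. The entry $((i,\alpha),(j,\beta))$ of the expectation in \eqref{E:K} equals
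\[
\sum_{\xi\le\alpha}\sum_{\zeta\le\beta}\binom{\alpha}{\xi}\binom{\beta}{\zeta}\,
\E\big[\dot\Phi(Z_\ell)_{i,\xi}\dot\Phi(Z_\ell)_{j,\zeta}\big]\,(K_\ell)_{(i,\alpha-\xi),(j,\beta-\zeta)},
\]
so \eqref{E:K} is the recursion in \cite[Theorem 8]{JinWu}. Finally, \eqref{E:kernels} expresses that both kernels are bilinear in the operators.
\end{remark}

The terminology is justified by the next statement, which is due to Jin and Wu \cite[Theorem 1]{JinWu}. It is reproved in Appendix \ref{A:limit}, and plays no role in the positivity argument.

\begin{proposition}\label{P:limit}
Let Assumption \ref{As:sigma} hold and $\gamma>0$, and let $d_1,\ldots,d_{L-1}\to\infty$ in this order. Then the vectors $(\AA_if^{(L)}_\mu(x_i))_{i\in[N]}$, $\mu\in[d_L]$, converge jointly in distribution to independent $\NN(0,\Sigma^{(L)}_\infty(X))$ vectors, and $\Theta^{(L)}_{\mu\nu}(X)\to\delta_{\mu\nu}\Theta^{(L)}_\infty(X)$ in probability.
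\end{proposition}

\subsection{Main result}

\begin{theorem}\label{T:main}
Let $L\ge2$ and $\gamma>0$, and let $\sigma$ be a non-polynomial function satisfying Assumption \ref{As:sigma}. Suppose that $x_1,\ldots,x_N$ are pairwise distinct and that, for each $i\in[N]$, some coefficient of $\AA_i$ is nonzero at $x_i$. Then
\[
\Theta^{(L)}_\infty(X)\succeq\Sigma^{(L)}_\infty(X)\succ0.
\]
\end{theorem}

Theorem 2 of \cite{JinWu} is the case in which $\sigma$ is, in addition, smooth or a RePU. Theorem \ref{T:main} also covers, for example, the exponential linear unit for $m=1$ and cubic B-splines for $m=2$.

\subsection{Comparison with earlier proofs}\label{ssec:compare}

The proof in \cite{JinWu} consists of four parts.
\begin{itemize}
\item[(i)] For smooth $\sigma$, the sampling points are eliminated one at a time by changes of variables and differentiation. This requires a standard form for $\sigma$-polynomials that survives these operations, and a further elimination of variables when one point is left \cite[Lemma 2, Theorem 4]{JinWu}.
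\item[(ii)] For RePU, one studies instead the jumps of high-order derivatives across hyperplanes \cite[Theorem 7]{JinWu}.
\item[(iii)] For DNNs, an induction on the depth isolates one point and analyzes its Fa\`a di Bruno expansion as a $\sigma$-polynomial \cite[Theorem 9]{JinWu}. The argument is then repeated for general operators.
\item[(iv)] A second induction builds a sum-of-squares representation of $\Theta^{(L)}_\infty-\Sigma^{(L)}_\infty$.
\end{itemize}
Here, Lemma \ref{L:neuron} replaces (i) and (ii), with no induction and no case distinction. It also takes care of (iii): we test every layer on affine functions only, so we need just \eqref{E:chain} and the continuity of $\Phi$, and never its expansion. Part (iv) can be read off from the matrix form \eqref{E:K}.

Several ingredients are known. Mollifying $\sigma$ and differentiating in the weight at zero is the method of \cite{Leshno}. Lemma \ref{L:neuron} itself is a finite-dimensional dual form of the classical theorem that shallow NNs approximate functions together with their derivatives, see \cite[Theorem 4.1]{Pinkus} and the earlier work \cite{Hornik}; we prove it directly. Lyu \cite{Lyu} uses the same differentiation, for two-layer NNs with analytic $\sigma$, to obtain moment criteria for weak and nonlocal constraints. Passing positivity to the next layer through the full support of a Gaussian vector, and bounding the NTK below by the covariance, go back to \cite[Appendix A.4]{Jacot}. The idea of carrying all monomial derivatives through the induction is from \cite{JinWu}, where the condition $S_\ell\succ0$ appears as Property (LI). Our contribution is to reduce the whole theorem, for all layers and all activations, to the one classical lemma.

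\section{DNTK for shallow NNs}\label{S:shallow}

In this section, we state the lemma behind the two-layer case. By \eqref{E:chain} and \eqref{E:S}, for $c\in\R^I$,
\[
c^\top S_2c=\E_{u,v}\Big[\big(c^\top J[\sigma(u^\top z+\gamma v)]\big)^2\Big]+\gamma^2(c^\top e)^2.
\]
Thus we need to know that no nonzero vector is orthogonal to the jets of all neurons.

\begin{lemma}\label{L:neuron}
Let $x_1,\ldots,x_N$ be pairwise distinct, and let $\sigma\in C^m(\R)$ be non-polynomial. If $c\in\R^I$ satisfies
\begin{equation}\label{E:relation}
c^\top J\big[\sigma(u^\top z+v)\big]=0\qquad\text{for all }u\in\R^d,\ v\in\R,
\end{equation}
then $c=0$.
\end{lemma}

The proof is given in Appendix \ref{A:shallow}. It uses the bias $v$ as a free variable, and this cannot be avoided.

\begin{remark}
Let $\gamma=0$ and $\sigma(t)=\max(t,0)^q$ with $q\ge2$. Then $f^{(L)}$ is positively homogeneous of degree $q^{L-1}$ in $z$. By Euler's identity, the operator $z^\top\nabla-q^{L-1}$ annihilates $f^{(L)}$ for every $\theta$, and so its covariance and DNTK vanish. Thus Theorem \ref{T:main} fails for $\gamma=0$, even with $N=1$. The case $L=2$ shows that the bias-free statement \cite[Theorem 7]{JinWu} needs an additional hypothesis. The positivity for RePU with $\gamma>0$, which is deduced from it there, is confirmed by Theorem \ref{T:main}.
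\end{remark}

\section{DNTK for DNNs}\label{S:deep}

In this section, we pass to an arbitrary depth. The Gaussian vector $Z_1$ is usually degenerate, since it ranges over the jets of affine functions only. Lemma \ref{L:neuron} says that this small set of inputs already makes the next covariance matrix nonsingular. The next Gaussian vector then ranges over all of $\R^I$, which contains the same jets, and the lemma applies again. This gives the following result, proved in Appendix \ref{A:deep} together with Theorem \ref{T:main}.

\begin{proposition}\label{P:jets}
Let $x_1,\ldots,x_N$ be pairwise distinct, let $\gamma>0$, and let $\sigma$ be a non-polynomial function satisfying Assumption \ref{As:sigma}. Then $K_\ell\succeq S_\ell\succ0$ for all $\ell\ge2$.
\end{proposition}

\begin{remark}
The operators do not appear in Proposition \ref{P:jets}. If several operators are imposed at one point, then \eqref{E:kernels} holds with additional rows in $A$, and both kernel matrices have the null space $\ker A^\top$. Hence they are positive definite if and only if, at each point, the coefficient vectors of the operators imposed there are linearly independent. For two-layer NNs with analytic activations and compactly supported initialization, this criterion is due to Lyu \cite[Section 3]{Lyu}.
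\end{remark}

\section{Discussions}

We have derived the positivity of the DNTK at every depth from the fact that the jets of single neurons span $\R^I$. Under Assumption \ref{As:sigma}, the only condition on the activation is that it is not a polynomial, and this condition is needed already for regression on large data sets \cite[Theorem 4.3]{Panigrahi}. The argument is qualitative. It does not estimate the smallest eigenvalue in terms of the separation of the points, which is the quantity that determines convergence rates. Such estimates are available for bias-free two-layer RePU networks and the Poisson equation \cite{JinWuSpec}, and it would be of interest to obtain them in the generality of Theorem \ref{T:main}.

\appendix

\section{Proof for Section \ref{S:shallow}}\label{A:shallow}

\subsection{Proof of Lemma \ref{L:neuron}}

Suppose that $c\neq0$, and write $Tg=c^\top Jg=\sum_{i,\alpha}c_{i,\alpha}\partial^\alpha g(x_i)$.

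First we find a monomial that $T$ does not annihilate. Choose $(i,\alpha)$ with $c_{i,\alpha}\ne0$ and $|\alpha|$ maximal, and consider the polynomial
\[
p(z)=(z-x_i)^\alpha r(z),\qquad r(z)=\prod_{j\ne i}|z-x_j|^{2m+2}.
\]
At each $x_j$ with $j\ne i$, all derivatives of $p$ of order at most $m$ vanish. At $x_i$, the only nonzero derivative of order at most $|\alpha|$ is $\partial^\alpha p(x_i)=\alpha!\,r(x_i)$. Hence $Tp=c_{i,\alpha}\,\alpha!\,r(x_i)\ne0$, and so $T[z^\beta]\neq0$ for some multi-index $\beta$. Let $k=|\beta|$.

Next, let $\sigma_\eps=\sigma*\varphi_\eps\in C^\infty(\R)$, where $\varphi_\eps$ is a standard compactly supported mollifier. The relation \eqref{E:relation} reads
\[
\sum_{(j,\xi)\in I}c_{j,\xi}\,u^\xi\,\sigma^{(|\xi|)}(u^\top x_j+v)=0.
\]
Convolving it with $\varphi_\eps$ in $v$ gives $T[\sigma_\eps(u^\top z+v)]=0$ for all $u$ and $v$. Since $\sigma_\eps$ is smooth, $\partial_u^\beta$ commutes with $T$, and therefore
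\[
0=\partial_u^\beta\,T\big[\sigma_\eps(u^\top z+v)\big]\Big|_{u=0}
=T\big[z^\beta\sigma_\eps^{(k)}(v)\big]=\sigma_\eps^{(k)}(v)\,T[z^\beta]\qquad\text{for all }v\in\R.
\]
Thus every $\sigma_\eps$ is a polynomial of degree at most $k$, with $k$ independent of $\eps$. These polynomials form a finite-dimensional space, which is closed under locally uniform convergence. Letting $\eps\to0$ shows that $\sigma$ is a polynomial, a contradiction. \qed

\section{Proofs for Section \ref{S:deep}}\label{A:deep}

\subsection{Proof of Proposition \ref{P:jets}}

Recall that the support of a random vector is the set of points all of whose neighborhoods have positive probability. We claim that, for every $\ell\ge1$,
\begin{equation}\label{E:claim}
\text{if the support of $Z_\ell$ contains $Jg$ for every affine function $g$, then $S_{\ell+1}\succ0$.}
\end{equation}
Indeed, $S_{\ell+1}\succeq0$ by \eqref{E:S}, and $c^\top S_{\ell+1}c=0$ forces $c^\top\Phi(Z_\ell)=0$ almost surely. The continuous function $c^\top\Phi$ then vanishes on the support of $Z_\ell$. By \eqref{E:chain}, $c^\top J[\sigma(g)]=c^\top\Phi(Jg)=0$ for every affine $g$, and Lemma \ref{L:neuron} gives $c=0$.

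The hypothesis of \eqref{E:claim} holds for $\ell=1$, since $Z_1$ is distributed as $J[u^\top z+\gamma v]$, the Gaussian vector $(u,v)$ has full support, and $\gamma>0$. If it holds for $\ell$, then $S_{\ell+1}\succ0$, so the support of $Z_{\ell+1}$ is $\R^I$ and it holds for $\ell+1$. Hence $S_\ell\succ0$ for all $\ell\ge2$.

Finally, $K_1=S_1\succeq0$, and by \eqref{E:K}, $K_\ell\succeq0$ implies $K_{\ell+1}\succeq S_{\ell+1}\succeq0$. Hence $K_\ell\succeq S_\ell$ for all $\ell$. \qed

\subsection{Proof of Theorem \ref{T:main}}

The rows of $A$ are nonzero by assumption and have disjoint supports. Thus $c=A^\top w\ne0$ for every nonzero $w\in\R^N$. By \eqref{E:kernels} and Proposition \ref{P:jets},
\[
w^\top\Theta^{(L)}_\infty(X)w=c^\top K_Lc\ \ge\ c^\top S_Lc=w^\top\Sigma^{(L)}_\infty(X)w>0,
\]
which proves the theorem. \qed

\begin{remark}
The borderline RePU $\sigma(t)=\max(t,0)^m$, $m\ge1$, violates Assumption \ref{As:sigma}, since $\sigma^{(m)}$ jumps at the origin. Definition \ref{D:kernels} still makes sense, with the derivatives taken away from the origin, and Theorem \ref{T:main} remains true. Indeed, $\Phi$ is continuous at every $y$ with all $y_{i,0}\ne0$, so the proof of \eqref{E:claim} gives \eqref{E:relation} for every $u$ and all but finitely many $v$. This suffices for the convolution step in Appendix \ref{A:shallow}, because $\sigma^{(m-1)}$ is Lipschitz and hence $\sigma^{(m)}*\varphi_\eps=\sigma_\eps^{(m)}$.
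\end{remark}

\section{The infinite width limit}\label{A:limit}

\subsection{Proof of Proposition \ref{P:limit}}

We run the layerwise argument of \cite{Jacot,JinWu} on jets. Let
\[
Y^{(\ell)}_\mu=Jf^{(\ell)}_\mu\qquad\text{and}\qquad
G^{(\ell)}_{\mu\nu}=\sum_{\rho\in\theta}\big(\partial_\rho Y^{(\ell)}_\mu\big)\big(\partial_\rho Y^{(\ell)}_\nu\big)^\top,\qquad\mu,\nu\in[d_\ell].
\]
The objects in the proposition are $AY^{(L)}_\mu$ and $AG^{(L)}_{\mu\nu}A^\top$. So it suffices to prove, by induction on $\ell$, that the family $(Y^{(\ell)}_\mu,G^{(\ell)}_{\mu\nu})_{\mu,\nu}$ converges in distribution to $(Z_{\ell,\mu},\delta_{\mu\nu}K_\ell)_{\mu,\nu}$ as $d_1,\ldots,d_{\ell-1}\to\infty$ in turn, where the $Z_{\ell,\mu}$ are independent copies of $Z_\ell$. For $\ell=1$, this holds with equality in distribution, because
\[
Y^{(1)}_\mu=\sum_{k=1}^dW^{(1)}_{\mu k}Jz_k+\gamma b^{(1)}_\mu e\qquad\text{and}\qquad
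S_1=K_1=\sum_{k=1}^d(Jz_k)(Jz_k)^\top+\gamma^2ee^\top.
\]

Each coordinate $(Y^{(\ell)}_j)_{i,0}$ contains the independent summand $\gamma b^{(\ell)}_j$, and so has a density bounded by $(\gamma\sqrt{2\pi})^{-1}$. This bound passes to limits in distribution. Hence these coordinates avoid $D$ almost surely, both at finite width and after each of the successive limits. In particular, the finite NN is almost surely $C^{m+1}$ in $(z,\theta)$ near each $(x_i,\theta)$, and \eqref{E:chain} gives $\partial_\rho\Phi(Y^{(\ell)}_j)=M(Y^{(\ell)}_j)\,\partial_\rho Y^{(\ell)}_j$. Writing $W=W^{(\ell+1)}$, $b=b^{(\ell+1)}$, $n=d_\ell$ and $Y_j=Y^{(\ell)}_j$, we obtain from \eqref{E:NN}
\begin{align*}
Y^{(\ell+1)}_\mu&=\frac1{\sqrt n}\sum_{j=1}^nW_{\mu j}\Phi(Y_j)+\gamma b_\mu e,\\
G^{(\ell+1)}_{\mu\nu}&=\delta_{\mu\nu}\Big(\frac1n\sum_{j=1}^n\Phi(Y_j)\Phi(Y_j)^\top+\gamma^2ee^\top\Big)
+\frac1n\sum_{j,k=1}^nW_{\mu j}W_{\nu k}\,M(Y_j)G^{(\ell)}_{jk}M(Y_k)^\top.
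\end{align*}

Fix $n$ and let $d_1,\ldots,d_{\ell-1}\to\infty$ in turn. The pair $(W,b)$ is independent of the earlier layers, and $M$ is continuous at every $y$ with all $y_{i,0}\notin D$. By the induction hypothesis and the continuous mapping theorem, we may replace $Y_j$ by $Z_{\ell,j}$ and $G^{(\ell)}_{jk}$ by $\delta_{jk}K_\ell$ in the limit. All sums then run over i.i.d.\ terms with finite moments.

Now let $n\to\infty$. The vectors $(W_{\mu j}\Phi(Z_{\ell,j}))_{\mu\in[d_{\ell+1}]}$ are centered, with covariance blocks $\delta_{\mu\nu}\E[\Phi(Z_\ell)\Phi(Z_\ell)^\top]$. By the central limit theorem and \eqref{E:S}, the $Y^{(\ell+1)}_\mu$ converge jointly to independent $\NN(0,S_{\ell+1})$ vectors. By the law of large numbers and \eqref{E:K}, $G^{(\ell+1)}_{\mu\nu}\to\delta_{\mu\nu}K_{\ell+1}$ in probability. Since this limit is deterministic, the convergence is joint, which completes the induction. \qed

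\end{document}
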